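\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\bpi}{\bm\pi}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}

\title{Fixed Thresholds Limit Uniform Estimation of Polychoric Correlation\\
to a Logarithmic Rate: Exact Constants and Rate-Optimal Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At each interior point of the uncontaminated polychoric model, minimum divergence estimators converge at the root-$n$ rate. We determine how much of this accuracy any method can guarantee uniformly. We work in the Gaussian latent model with $K$ categories, known thresholds, correlation in $[0,1]$, and unknown locations and scales in a compact box. The data come from Poisson sampling with expected size $n$, bounded relative weights and contamination level $\eps$, with $\eps+1/n$ small. Let $L=-\log(\eps+1/n)$. For fixed thresholds, the minimax absolute error is asymptotic to $\Delta^2/(8L)$, where $\Delta>0$ measures how far the standardized thresholds of the two items can be misaligned. The minimum Hellinger distance and negative exponential disparity estimators have asymptotically twice this risk. If the thresholds may be chosen, the best rate is $\eps+n^{-1/2}+1/(K^4L)$, and it is attained by a vernier scale. For clean data, order $n^{1/8}(\log n)^{-1/4}$ categories are therefore necessary and sufficient for a uniform root-$n$ rate. For large $K$ we also find, up to constants, the smallest departure from perfect correlation that can be detected uniformly with the best thresholds. The exact constants and the detection boundary extend to unbounded weights when $1/n$ is replaced by an index of the design.
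\end{abstract}

\noindent\textit{Keywords}: polychoric correlation, minimax lower bound, Hellinger distance, survey weights, contamination, choice of thresholds.

\section{Introduction}

Surveys often record a continuous quantity, such as income or body mass, only through the interval in which it falls. The polychoric correlation recovers the correlation of two such quantities from their contingency table under a latent Gaussian model \citep{Olsson1979}. In validation and reliability studies the two items measure nearly the same thing. The correlation is then close to one, and its distance from one is the quantity of interest.

\citet{Wei2026} estimate this correlation from contaminated survey data by minimizing the Hellinger distance (HD) or the negative exponential disparity (NED) between the model and a Horvitz--Thompson (HT) table. Their approach builds on \citet{Beran1977} and \citet{Lindsay1994} and complements the robust estimator of \citet{Welz2026}. A distinctive feature is that the thresholds are set by the study design, while the latent locations and scales are unknown. They prove root-$n$ asymptotic normality of the HD estimator at a fixed interior parameter, and they observe that its influence function need not be uniformly bounded. Their application compares self-reported with measured body mass index. It combines common cut-points, a reporting shift, and a benchmark correlation of $0.999$. This raises two questions. How much can the worst-case error be reduced by another estimator, and how much by other thresholds?

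Difficulties near perfect correlation are known in qualitative terms. Empty cells push estimates to the boundary \citep{Brown1977,Savalei2011}, and \citet{Urasaki2026} reports numerical instability of the likelihood estimator there. A univariate analogue is the estimation of a small variance from rounded data \citep{Lee2002}. The closest optimality result is that of \citet{Johnson2013}, who compute Cram\'er--Rao bounds for the correlation of quantized Gaussian signals. Their signals have equal means, variances and quantizers, so the thresholds are aligned and estimation becomes easier as the correlation approaches one. The minimax bounds of \citet{Hadar2019} allow arbitrary encodings of the sample instead of fixed intervals. We know of no earlier minimax rate for the polychoric model that is valid up to correlation one.

The paper makes three contributions, all for nonnegative correlation, a compact box of locations and scales, and Poisson sampling. First, for fixed thresholds we show that the minimax error decays only logarithmically as the sample grows and the contamination vanishes, and we find its constant. The HD and NED estimators can be improved asymptotically by a factor of two and no more. Second, for bounded thresholds and weights we find the minimax rate with constants free of $K$. It depends on the thresholds only through one gap parameter $\Delta$. A common evenly spaced scale on a fixed range has $\Delta$ of order at least $K^{-1}$, whereas the optimal order is $K^{-2}$. Third, for large $K$, large samples and small contamination, we find the best detection boundary for the hypothesis of perfect correlation.

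Several tools are borrowed. The lower bounds use Le Cam's two-point method \citep{Tsybakov2009} and the known link between contamination and total variation \citep{He1993,Chen2018}. The use of the triangle inequality for minimum distance estimators follows \citet{Donoho1988}. Combining a coarse and a fine grid to obtain order $K^2$ differences is the idea behind the vernier and behind nested sensor arrays \citep{Pal2010}.

\section{Methodology}

We first set out the model and the risk, then the estimators and thresholds, and then the theory.

\subsection{The polychoric model}\label{sec:model}

Let $(Z_1,Z_2)$ be Gaussian with means $\theta_l$, standard deviations $\sigma_l$ and correlation $\rho$. Item $l\in\{1,2\}$ has $K\ge2$ categories and $m=K-1$ known thresholds $b_{l,1}<\dots<b_{l,m}$. The response is $Y_l=i$ when $b_{l,i-1}<Z_l\le b_{l,i}$, where $b_{l,0}=-\infty$ and $b_{l,K}=\infty$. For fixed $M>0$ and $s\ge1$, the parameters are
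\[
\eta=(\theta_1,\theta_2,\sigma_1,\sigma_2)\in\Theta=[-M,M]^2\times[1/s,s]^2,
\qquad \psi=(\eta,\rho)\in\Psi=\Theta\times[0,1].
\]
The table of cell probabilities of $Y=(Y_1,Y_2)$ is $\bpi_\psi=\bpi_{\eta,\rho}$. We write $(U,V)$ for the standardized latent pair. The standardized thresholds are $\alpha_i=(b_{1,i}-\theta_1)/\sigma_1$ and $\beta_j=(b_{2,j}-\theta_2)/\sigma_2$. The \emph{gap} at $\eta$ and the \emph{maximal gap} are
\[
d(\eta)=\min_{1\le i,j\le m}|\alpha_i-\beta_j|,\qquad \Delta=\max_{\eta\in\Theta}d(\eta).
\]
When $\sigma_1=\sigma_2=1$, the gap is the distance from $\theta_1-\theta_2\in[-2M,2M]$ to the $m^2$ numbers $b_{1,i}-b_{2,j}$. The intervals of radius $\Delta$ around these numbers must cover $[-2M,2M]$. Hence every system of thresholds has
\begin{equation}\label{eq:gap}
\Delta\ge 2M/m^2>0 .
\end{equation}

The population consists of $N$ independent copies $(X^{(k)},Y^{(k)})$ of $(X,Y)$, where the auxiliary variable $X$ has a known law. Given the population, units are sampled independently with known probabilities $p(X^{(k)})\in(0,1]$. The data are all the $X^{(k)}$, the inclusion indicators $I_k$, and the responses of the sampled units. The expected sample size is $n=N\,\E p(X)$.

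Let $W=1/\{Np(X)\}$ be the survey weight as a fraction of the population. We summarize the design by the Ky Fan size of $W$,
\[
u=\inf\{t>0:\Pr(W>t)\le t\},\qquad\text{so that}\qquad \Pr(W>u)\le u\le\Pr(W\ge u).
\]
Equal inclusion probabilities give $u=1/n$. In general $n=\E(1/W)\ge(1-u)/u$.

Following the superpopulation and contamination model of \citet{Wei2026}, let $\cP(\psi)$ be the set of laws of $(X,Y)$ under which $X$ has its given law and $Y$ has law $(1-\eps)\bpi_\psi+\eps\bm h$ for some probability table $\bm h$. The dependence between $X$ and $Y$ is unrestricted. We call a law \emph{uncontaminated} if $\bm h=\bpi_\psi$. From now on
\[
\delta=\eps+u\le\tfrac12,\qquad L=\log(1/\delta).
\]
The worst-case risk of an estimator and the minimax risk are
\[
\cR(\hat\rho)=\sup_{\psi\in\Psi}\ \sup_{P\in\cP(\psi)}\E_P|\hat\rho-\rho|,
\qquad \cR^*=\inf_{\hat\rho}\cR(\hat\rho).
\]
Estimators take values in $[0,1]$. Removing $\rho=1$ from the supremum would change nothing, because each law in $\cP(\eta,1)$ is a limit in total variation of laws in $\cP(\eta,\rho)$ with $\rho\uparrow1$.

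\subsection{Minimum divergence estimation}\label{sec:mde}

For a set $E$ of cells, the HT estimate of its probability is $\tilde p(E)=\sum_kI_kW_k\mathbf 1\{Y^{(k)}\in E\}$. Let $\hat p$ be $\tilde p$ divided by its total mass, or any fixed probability table if the sample is empty. Given a function $G$, let $\hat\psi_G=(\hat\eta_G,\hat\rho_G)$ be any measurable minimizer over $\Psi$ of
\[
D_G(\hat p,\bpi_\psi)=\sum_{c}\pi_{\psi,c}\,G(\hat p_c/\pi_{\psi,c}).
\]
The sum runs over cells, and a cell with $\pi_{\psi,c}=0$ contributes $\hat p_c\lim_{t\to\infty}G(t)/t$. The HD estimator has $G(t)=(\sqrt t-1)^2/2$, and the NED estimator has $G(t)=e^{1-t}+t-2$.

For $L>4$ we also define a \emph{boundary-corrected} estimator, which uses the value of $\delta$:
\[
\hat\rho_G^{\,\mathrm{bc}}=
\begin{cases}
\max\{0,\,1-\Delta^2/(8L)\},&\text{if } 1-\hat\rho_G\le\Delta^2/\{4(L-2\sqrt L)\},\\
\hat\rho_G,&\text{otherwise.}
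\end{cases}
\]

\subsection{An aligned estimator and vernier thresholds}\label{sec:vernier}

To obtain bounds free of $K$, we collapse the table at its best aligned pair of thresholds. Write $\rho=\cos\tau$ with $\tau\in[0,\pi/2]$, and define, for $y\ge0$,
\begin{align*}
q(\alpha,\beta,\tau)&=\min\{\Pr(U\le\alpha,V>\beta),\ \Pr(U>\alpha,V\le\beta)\},\\
T(\alpha,\beta,y)&=\max\{\tau\in[0,\pi/2]:q(\alpha,\beta,\tau)\le y\}.
\end{align*}
The function $q$ vanishes at $\tau=0$ and is strictly increasing in $\tau$; see \eqref{eq:plackett}. Thus $\cos T$ is the tetrachoric correlation.

Suppose that all thresholds lie in $[-B,B]$. Then all standardized thresholds lie in $[-\Lambda,\Lambda]$, where $\Lambda=s(B+M)$. Split the population into its first $\lfloor N/2\rfloor$ units and the rest. Treating each part as a population, compute HT tables $\tilde p_1$ and $\tilde p_2$. Choose $i,j\le m$ to minimize $|\tilde p_1(Y_1\le i)-\tilde p_1(Y_2\le j)|$. Clip $\tilde p_2(Y_1\le i)$ and $\tilde p_2(Y_2\le j)$ to $[\Phi(-\Lambda),\Phi(\Lambda)]$, and apply $\Phi^{-1}$ to obtain $\hat\alpha$ and $\hat\beta$. The \emph{aligned estimator} is
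\[
\hat\rho_{\mathrm A}=\cos T(\hat\alpha,\hat\beta,\hat y),\qquad
\hat y=\min\{\tilde p_2(Y_1\le i,Y_2>j),\ \tilde p_2(Y_1>i,Y_2\le j)\}.
\]
It uses neither $\eps$ nor $\Delta$.

We next construct thresholds for which a well aligned pair always exists. For $K\ge5$ and an integer $r\ge1$, put
\[
B_0=M+s^2(M+1)+1,\quad k_0=\lfloor(K-3)/2\rfloor,\quad a=2B_0/k_0,\quad w=2rs^2a,\quad f=w/k_0 .
\]
When $w\le1$, the \emph{vernier scale of order $r$} is the union of a coarse grid $\{-B_0,-B_0+a,\dots,B_0\}$ and a fine grid $\{0,f,\dots,w\}$. We pad it with arbitrary points of $[-B_0,B_0]$ to reach $K-1$ thresholds, and we use it for both items. The spacings satisfy $a\asymp1/K$ and $f\asymp r/K^2$.

At $\rho=1$ the latent pair lies on the line $Z_2=\lambda_\eta(Z_1)$, where $\lambda_\eta(z)=\theta_2+\sigma_2(z-\theta_1)/\sigma_1$. The interval $\lambda_\eta^{-1}([0,w])$ lies in $[-B_0+1,B_0-1]$ and has length at least $w/s^2=2ra$. Hence, for every $\eta\in\Theta$, there are consecutive interior points $z_1<\dots<z_{2r}$ of the coarse grid, and points $y_k^\pm$ of the fine grid, such that
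\begin{equation}\label{eq:vernier}
\lambda_\eta(z_k)-f\le y_k^-\le\lambda_\eta(z_k)\le y_k^+\le\lambda_\eta(z_k)+f,\qquad k=1,\dots,2r .
\end{equation}
In particular $\Delta\le sf$.

\subsection{Minimax theory}

The model of Section~\ref{sec:model} is always in force. The following conditions are used only where they are named.

\begin{assumption}[Hellinger-type divergence]\label{as:G}
The function $G$ is continuous on $[0,\infty)$ and continuously differentiable near $1$, and $G(t)/t$ converges as $t\to\infty$. There are $c_G,C_G>0$ such that $c_G(\sqrt t-1)^2\le G(t)\le C_G(\sqrt t-1)^2$ for all $t\ge0$.
\end{assumption}

\begin{assumption}[Bounded thresholds]\label{as:B}
All thresholds lie in $[-B,B]$.
\end{assumption}

\begin{assumption}[Bounded relative weights]\label{as:W}
Almost surely, $W\le c_0/n$.
\end{assumption}

HD satisfies Assumption~\ref{as:G}. So does NED, for which $G(t)/(\sqrt t-1)^2$ is positive and continuous, with positive finite limits at $1$ and at $\infty$. Assumption~\ref{as:W} is the analogue of the design condition of \citet{Wei2026}. It gives $1/(2n)\le u\le c_0/n$, so that $\delta\asymp\eps+1/n$.

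We write $\TV$ for total variation distance, $H(\bm p,\bm p')=\|\sqrt{\bm p}-\sqrt{\bm p'}\|_2$, and $x=1-\rho$. The positive constants $c$ and $C$ may change from line to line. The main lower bounds rest on the following coupling, whose strength does not depend on the number of thresholds.

\begin{lemma}[Coupling with perfect correlation]\label{lem:coupling}
Let $\rho\in[0,1)$. Let $F$ be the event that the closed interval with endpoints $U$ and $V$ contains some $\alpha_i$ and some $\beta_j$. Then
\[
\TV(\bpi_{\eta,\rho},\bpi_{\eta,1})\le\Pr(F)\le2\Phi\Bigl(-\frac{d(\eta)}{\sqrt{2x}}\Bigr)\le\exp\Bigl(-\frac{d(\eta)^2}{4x}\Bigr).
\]
\end{lemma}

\begin{proof}
The variables $S=(U+V)/2$ and $D=(U-V)/2$ are independent, and $D$ is symmetric. Put $U^*=U$ if $S$ is at least as close to the set $\{\alpha_i\}$ as to the set $\{\beta_j\}$, and put $U^*=V$ otherwise. Then $U^*=S\pm D$, with a sign that depends only on $S$. Hence $U^*$ is standard normal, and $(U^*,U^*)$ generates the table $\bpi_{\eta,1}$.

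The interval in the statement is centered at $S$. Outside $F$, it therefore misses whichever set of thresholds is farther from $S$, and it misses both in case of a tie. If $U^*=U$, this means that $U^*$ and $V$ fall in the same category of item~2. If $U^*=V$, then $U^*$ and $U$ fall in the same category of item~1. In both cases $(U^*,U^*)$ and $(U,V)$ share a cell, which proves the first inequality.

On $F$ we have $|U-V|\ge d(\eta)$, and $U-V\sim N(0,2x)$. The last inequality is $2\Phi(-z)\le e^{-z^2/2}$ for $z\ge0$.
\end{proof}

Three further lemmas are proved in the Appendix.

\begin{lemma}[Hiding a difference]\label{lem:hide}
Let $v=\TV(\bpi_\psi,\bpi_{\psi'})$.
\begin{enumerate}
\item[(i)] If $v\le\eps$, then $\cP(\psi)$ and $\cP(\psi')$ have a common element.
\item[(ii)] If $v\le u$, they contain uncontaminated laws whose data distributions are within $v/u$ in total variation.
\end{enumerate}
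In particular, if $v\le\delta/2$, they contain laws whose data distributions are within $2v/\delta$.
\end{lemma}

\begin{lemma}[HT error]\label{lem:ht}
Under every law in $\cP(\psi)$, for every set $E$ of cells and for $l=1,2$,
\[
\E|\tilde p(E)-\bpi_\psi(E)|\le3\delta+\sqrt{u\,\bpi_\psi(E)},\qquad
\E\max_i|\tilde p(Y_l\le i)-\bpi_\psi(Y_l\le i)|\le6(\eps+\sqrt u).
\]
These bounds do not require $\delta\le1/2$.
\end{lemma}

\begin{lemma}[Stability of the tetrachoric angle]\label{lem:stable}
Let $\alpha,\beta,\alpha',\beta'\in[-\Lambda,\Lambda]$, $\tau\in[0,\pi/2]$ and $q=q(\alpha,\beta,\tau)$. Let $y,e_1,e_2\ge0$ satisfy $|y-q|\le e_1+e_2\sqrt q$. Put $e_0=|\alpha-\alpha'|+|\beta-\beta'|$ and $\tau'=T(\alpha',\beta',y)$. Then, for every $t\in(0,\pi/2]$,
\[
|\tau'\vee t-\tau\vee t|\le C\Bigl(e_0+\frac{e_1}{\kappa(t)}+\frac{e_2}{\sqrt{\kappa(t)}}\Bigr),
\qquad \kappa(t)=\exp\Bigl(-\frac{(\alpha-\beta)^2}{4(1-\cos t)}\Bigr),
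\]
where $C$ depends only on $\Lambda$.
\end{lemma}

We also use the two-point inequality. If laws in $\cP(\psi)$ and $\cP(\psi')$ give data distributions $Q$ and $Q'$, then integrating $|\hat\rho-\rho|+|\hat\rho-\rho'|\ge|\rho-\rho'|$ against $Q\wedge Q'$ yields
\begin{equation}\label{eq:lecam}
\cR^*\ge\tfrac12|\rho-\rho'|\,\{1-\TV(Q,Q')\}.
\end{equation}

\begin{theorem}[Exact risks for fixed thresholds]\label{thm:exact}
Fix $K\ge2$, the thresholds, $\Theta$, and a divergence satisfying Assumption~\ref{as:G}. Along any sequence of designs and contamination levels with $\delta\to0$,
\[
\cR^*\sim\frac{\Delta^2}{8L},\qquad
\cR(\hat\rho_G)\sim\frac{\Delta^2}{4L},\qquad
\cR(\hat\rho_G^{\,\mathrm{bc}})\sim\frac{\Delta^2}{8L}.
\]
\end{theorem}

\begin{proof}
Constants in this proof may depend on the thresholds, $\Theta$ and $G$. Choose $\eta^*$ with $d(\eta^*)=\Delta$, and write $\bpi^*=\bpi_{\eta^*,1}$ and $\hat x=1-\hat\rho_G$. For a fixed integer $k$, put
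\[
x_k=\frac{\Delta^2}{4(L+k\sqrt L)} .
\]
Then $x_k\sim x_0=\Delta^2/(4L)$ and $x_k-x_{k+1}\asymp L^{-3/2}$. Lemma~\ref{lem:coupling} gives
\begin{equation}\label{eq:xk}
\TV(\bpi_{\eta^*,1-x_k},\bpi^*)\le\delta e^{-k\sqrt L}.
\end{equation}

\emph{Step 1: the minimax lower bound.} By \eqref{eq:xk} with $k=1$, Lemma~\ref{lem:hide} and \eqref{eq:lecam},
\[
\cR^*\ge\tfrac12x_1(1-2e^{-\sqrt L})\sim x_0/2 .
\]

\emph{Step 2: an error bound.} Fix $\psi$ and a law in $\cP(\psi)$. For a cell with $\pi_c\ge\delta$, use $|\sqrt{\tilde p_c}-\sqrt{\pi_c}|\le|\tilde p_c-\pi_c|/\sqrt{\pi_c}$. For any other cell, use the bound $|\tilde p_c-\pi_c|^{1/2}$. Lemma~\ref{lem:ht} then gives $\E H(\tilde p,\bpi_\psi)\le4K^2\sqrt\delta$. The vector $\sqrt{\hat p}$ is a unit vector nearest to $\sqrt{\tilde p}$, so $H(\hat p,\bpi_\psi)\le2H(\tilde p,\bpi_\psi)$.

By Assumption~\ref{as:G}, $c_GH^2\le D_G\le C_GH^2$. Since $\hat\psi_G$ is a minimizer, $H(\hat p,\bpi_{\hat\psi_G})\le CH(\hat p,\bpi_\psi)$. With $\hat H=H(\bpi_{\hat\psi_G},\bpi_\psi)$ we obtain
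\begin{equation}\label{eq:hell}
\E H(\tilde p,\bpi_\psi)+\E H(\hat p,\bpi_\psi)+\E\hat H\le C\sqrt\delta .
\end{equation}

Take a pair $(i,j)$ attaining $d(\eta)$. Let $\alpha',\beta'$ be its standardized thresholds under $\hat\eta_G$, and put $\tau'=\arccos\hat\rho_G$ and $y=q(\alpha',\beta',\tau')$. The square root of the probability of any set of cells differs by at most $\hat H$ between the fitted and true tables. Hence $e_0\le C\hat H$ and $|y-q|\le\hat H^2+2\hat H\sqrt q$. Angles are bounded, so Lemma~\ref{lem:stable} gives $|\tau'\vee t-\tau\vee t|\le C\hat H/\sqrt{\kappa(t)}$. Taking $z=1-\cos t$, we conclude that
\begin{equation}\label{eq:key}
\E|\hat x\vee z-x\vee z|\le C\sqrt\delta\,\exp\{\Delta^2/(8z)\},\qquad 0<z\le1 .
\end{equation}

\emph{Step 3: the upper bounds.} Let $\Gamma=|\hat x\vee x_{-1}-x\vee x_{-1}|$. By \eqref{eq:key}, $\E\Gamma\le Ce^{-\sqrt L/2}$. Since $|\hat x-x|\le x_{-1}+\Gamma$, we get $\cR(\hat\rho_G)\le(1+o(1))x_0$.

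By Markov's inequality, $\Gamma<x_{-2}-x_{-1}$ with probability $1-o(1/L)$. Consider this event. If $\hat x\le x_{-2}$, then $0\le x\le(1+o(1))x_0$, so the corrected estimator errs by at most $(1/2+o(1))x_0$. If $\hat x>x_{-2}$, then $x>x_{-1}$, and the error equals $\Gamma=o(x_0)$. Together with Step~1, this proves the first and third assertions.

\emph{Step 4: the lower bound for $\hat\rho_G$.} Because $d(\eta^*)>0$, the support of $\bpi^*$ is a staircase of $2K-1$ cells, each obtained from the previous one by increasing one index. The staircase is unchanged by small perturbations of the standardized thresholds. Its cells form a spanning tree of the bipartite graph of rows and columns. Hence a signed table supported on it is a linear function of its margins. We distinguish two cases.

Suppose first that $\eps>ue^{4\sqrt L}$. By \eqref{eq:xk}, the entries of $\bpi_{\eta^*,1-x_1}$ and $\bpi^*$ differ by $o(\eps)$. Thus $\bpi_{\eta^*,1-x_1}\ge(1-\eps)\bpi^*$ in every cell for large $L$. An uncontaminated law at $(\eta^*,1-x_1)$ therefore belongs to $\cP(\eta^*,1)$. For that law, \eqref{eq:key} holds with $u$ in place of $\delta$, because $\hat\rho_G$ does not use $\eps$. Hence
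\[
\E|\hat x\vee x_2-x_1|\le C\sqrt u\,e^{L/2+\sqrt L}\le Ce^{-\sqrt L}.
\]
So $\hat x>x_2$ with probability tending to one, and the risk at $\rho=1$ is at least $(1-o(1))x_0$.

Suppose next that $\eps\le ue^{4\sqrt L}$. The bound \eqref{eq:xk} with $k=5$ is then at most $2ue^{-\sqrt L}$. Lemma~\ref{lem:hide}(ii) gives uncontaminated laws at $(\eta^*,1)$ and $(\eta^*,1-x_5)$ whose data distributions are within $o(1)$. It is enough to show that $\Pr(\hat\rho_G=1)\to1$ under the first law. The risk under the second is then at least $(1-o(1))x_5$.

Under the first law, \eqref{eq:hell} shows that the sample is nonempty with probability tending to one. In that event $\hat p$ is supported on the staircase. It also shows that $\hat p$ and $\bpi'=\bpi_{\hat\psi_G}$ converge to $\bpi^*$ in probability. The fitted standardized thresholds therefore converge. Hence $\bpi''=\bpi_{\hat\eta_G,1}$ converges to $\bpi^*$, and it has the same support with probability tending to one.

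If $\hat\rho_G<1$, then $\bpi'$ has mass $\omega>0$ off the staircase. The tables $\bpi'$ and $\bpi''$ have equal margins, so by the tree property they differ by at most $C\omega$ in each staircase cell. In such a cell, the derivative of $y\mapsto yG(\hat p_c/y)$ is $G(t)-tG'(t)$ with $t=\hat p_c/y$. Between $\pi'_c$ and $\pi''_c$ it is uniformly $o_P(1)$, because $G(1)=G'(1)=0$. The remaining cells contribute $G(0)\omega$ to $D_G(\hat p,\bpi')$ and nothing to $D_G(\hat p,\bpi'')$. Thus, with probability tending to one, $\hat\rho_G<1$ would imply
\[
D_G(\hat p,\bpi')-D_G(\hat p,\bpi'')\ge G(0)\omega/2>0,
\]
which contradicts minimality.
\end{proof}

The minimax lower bound applies to every estimator, including maximum likelihood and the Ridge and Lasso variants of \citet{Wei2026} with any tuning. It is compatible with their limit theorem, in which the parameter is held fixed.

\begin{remark}[Influence functions]
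Unbounded influence is not special to the Hellinger distance. Suppose that a functional returns $\rho$ at every $\bpi_{\eta,\rho}$ and is differentiable at one such table with $0<\rho<1$. Differentiating in $\rho$ gives $1=\sum_c\mathrm{IF}(c)\,\partial_\rho\pi_c$. Each of the $m^2$ threshold pairs is a corner of four cells, so \eqref{eq:plackett} implies
\[
\max_c|\mathrm{IF}(c)|\ge m^{-2}\sqrt{1-\rho^2}\,\exp\bigl\{d(\eta)^2/(4(1-\rho))\bigr\}.
\]
\end{remark}

A larger gain must come from the thresholds, so we now let them vary.

\begin{theorem}[The rate for arbitrary thresholds]\label{thm:rate}
There is an absolute constant $c>0$ such that, for all $K\ge2$ and all thresholds,
\[
\cR^*\ge c\bigl\{\eps+n^{-1/2}+\min(1,\Delta^2/L)\bigr\}.
\]
Under Assumption~\ref{as:B}, there is a constant $C$, depending only on $M$, $s$ and $B$, such that
\[
\cR(\hat\rho_{\mathrm A})\le C\bigl(\eps+\sqrt u+\Delta^2/L\bigr).
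\]
Under Assumptions~\ref{as:B} and~\ref{as:W}, therefore, $\cR^*\asymp\eps+n^{-1/2}+\Delta^2/L$, with constants free of $K$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Take $\eta$ with $d(\eta)=\Delta$ and $x=\min\{1,\Delta^2/(12L)\}$. Lemma~\ref{lem:coupling} gives $\TV(\bpi_{\eta,1-x},\bpi_{\eta,1})\le\delta^3\le\delta/4$. By Lemma~\ref{lem:hide} and \eqref{eq:lecam}, $\cR^*\ge x/4$.

For $\rho\le1/2$, data processing from the latent pair bounds the Kullback--Leibler divergence of $\bpi_{\eta,\rho}$ from $\bpi_{\eta,0}$ by $-\frac12\log(1-\rho^2)\le\rho^2$. With $\rho=\eps$, Pinsker's inequality and Lemma~\ref{lem:hide}(i) give $\cR^*\ge\eps/2$. Next take $\rho=1/(2\sqrt n)$, noting that $n\ge1$, and take uncontaminated responses independent of $X$. The divergence between the data distributions is at most $n\rho^2=1/4$, so $\cR^*\ge cn^{-1/2}$.

\emph{Upper bound.} Put $\nu=\eps+\sqrt u$, so that $\delta\le\nu\le2\sqrt\delta$. Since $W\ge1/N$ and $u\le1/2$, we have $N\ge2$. Each part of the population thus has at least $N/3$ units, and its design index is at most $3u$.

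Let $\Gamma$ be the largest error in the marginal cumulative probabilities of $\tilde p_1$. By Lemma~\ref{lem:ht}, $\E\Gamma\le C\nu$. The selected pair satisfies $|\Phi(\alpha_i)-\Phi(\beta_j)|\le\Delta+4\Gamma$. Its gap $d=|\alpha_i-\beta_j|$ is therefore at most $\min\{2\Lambda,C(\Delta+\Gamma)\}$, and
\begin{equation}\label{eq:select}
\E d^2\le C(\Delta^2+\nu).
\end{equation}

Condition on the first part of the population, and let $\hat\tau=\arccos\hat\rho_{\mathrm A}$. By Lemma~\ref{lem:ht}, the expected errors of $\hat\alpha$, $\hat\beta$ and $\hat y$ are at most $C\nu$. Apply Lemma~\ref{lem:stable} with $e_2=0$, and use $1-\cos t\ge t^2/4$. This gives
\[
\E|\hat\tau\vee t-\tau\vee t|\le C\nu\,e^{d^2/t^2},\qquad 0<t\le\pi/2 .
\]
If $d=0$, letting $t\downarrow0$ bounds the conditional risk by $C\nu$. Otherwise put $t_1=\min(d,\pi/2)$ and $t_0=\min(t_1,3d/\sqrt L)$. Splitting the integral of the sine at $t_0$ and $t_1$ gives
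\[
|\cos\hat\tau-\cos\tau|\le t_0^2/2+t_1|\hat\tau\vee t_0-\tau\vee t_0|+|\hat\tau\vee t_1-\tau\vee t_1| .
\]
The conditional risk is thus at most $C(d^2/L+d\nu\delta^{-1/8}+\nu)$. Moreover,
\[
d\nu\delta^{-1/8}\le d^2/L+L\nu^2\delta^{-1/4}\le d^2/L+2L\delta^{1/4}\nu\le d^2/L+C\nu .
\]
Taking expectations and using \eqref{eq:select} completes the proof.
\end{proof}

\begin{corollary}[Rate-optimal thresholds]\label{cor:best}
Under Assumption~\ref{as:W}, for all $K\ge2$,
\[
\inf_{\text{thresholds}}\cR^*\ \asymp\ \eps+\frac1{\sqrt n}+\frac1{K^4L},
\]
with constants depending only on $M$, $s$ and $c_0$. The vernier scale of order one attains this rate once $K$ is large enough for it to be defined.
\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:rate} and \eqref{eq:gap}. The vernier scale of order one lies in $[-B_0,B_0]$ and has $\Delta\le sf\le C/K^2$. For the finitely many $K$ at which it is undefined, any thresholds in $[-B_0,B_0]$ satisfy this bound with a larger $C$. Now apply the upper bound of Theorem~\ref{thm:rate}.
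\end{proof}

\begin{remark}[The number of categories]
Let $\eps=0$ and let Assumption~\ref{as:W} hold. By Corollary~\ref{cor:best}, a uniform root-$n$ rate is attainable if and only if $K\gtrsim n^{1/8}(\log n)^{-1/4}$. Suppose instead that both items use one scale whose spacings are at least $c/K$. Examples are equal spacing on a fixed range and the normal quantiles $\Phi^{-1}(i/K)$. A relative shift of $c/(2K)$ shows that $\Delta\ge c/(2K)$ for large $K$. Such scales need $K\gtrsim n^{1/4}(\log n)^{-1/2}$, which is the square of the optimal order.
\end{remark}

\begin{remark}[Known scales]
If $s=1$, the bound \eqref{eq:gap} is attained by $b_{1,i}=-2M+4Mi/m$ and $b_{2,j}=2M(2j-1)/m^2$. Their differences are the midpoints of $m^2$ equal subintervals of $[-2M,2M]$. The smallest possible limit of $L\cR^*$ in Theorem~\ref{thm:exact} is then exactly $M^2/\{2(K-1)^4\}$.
\end{remark}

\section{Numerical illustration}

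The obstruction is visible at ordinary sample sizes. Take the five-category thresholds $\pm\Phi^{-1}(0.80)$ and $\pm\Phi^{-1}(0.95)$ used in the simulations of \citet{Wei2026}. Keep their non-standard values $\sigma_1=\sigma_2=0.8$ and $\theta_1=0.5$, and move the second mean to $\theta_2=0.1$. Then $d(\eta)=0.5$. Table~\ref{tab:num} lists the bound of Lemma~\ref{lem:coupling}, rounded upward, and its consequence under Lemma~\ref{lem:hide}. No simulation is involved.

\begin{table}[ht]
\centering
\caption{Correlations that cannot be separated from $\rho=1$ when $d(\eta)=0.5$. The last two rows refer to clean data and equal inclusion probabilities.}
\label{tab:num}
\begin{tabular}{lll}
\toprule
$\rho$ & Bound on $\TV(\bpi_{\eta,\rho},\bpi_{\eta,1})$ & Consequence\\
\midrule
$0.93$ & $0.19$ & population tables can coincide at $\eps=0.20$\\
$0.97$ & $0.042$ & population tables can coincide at $\eps=0.05$\\
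$0.99$ & $4.1\times10^{-4}$ & data distributions within $0.1$ for $n\le240$\\
$0.995$ & $5.8\times10^{-7}$ & data distributions within $0.1$ for $n\le170{,}000$\\
\bottomrule
\end{tabular}
\end{table}

\section{Application: designing a validation study}

A validation study asks whether two instruments agree up to a change of origin and unit, that is, whether $\rho=1$. The terms $\eps+n^{-1/2}$ in Corollary~\ref{cor:best} come from moderate correlations, and they conceal how finely this question can be resolved. The relevant scale is
\[
\xi=\frac{1}{K^4\log\{1+1/(K^2\delta)\}} .
\]
When $K^2\delta\le1/2$, it is of order $K^{-4}/\log\{1/(K^2\delta)\}$, so larger or cleaner samples help only logarithmically. When $K^2\delta\ge1$, it is of order $\delta/K^2$.

Our test measures the weighted mass that no perfectly correlated model explains. It rejects $\rho=1$ when
\begin{equation}\label{eq:test}
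\min_{\eta'\in\Theta}\ \tilde p\bigl(\{c:\pi_{(\eta',1),c}=0\}\bigr)>20\delta .
\end{equation}

\begin{theorem}[Optimal detection boundary]\label{thm:test}
There are positive constants $c_1,C_1,K_0,\delta_0$, depending only on $M$ and $s$, for which the following hold. No bound on the weights is assumed.
\begin{enumerate}
\item[(i)] For all $K\ge2$ and all thresholds, there are $\eta\in\Theta$ and laws in $\cP(\eta,1)$ and $\cP(\eta,1-c_1\xi)$ such that the two error probabilities of any test between them sum to at least $0.9$.
\item[(ii)] Let $K\ge K_0$ and $\delta\le\delta_0$, and use the vernier scale of order $r=\lceil K\sqrt\delta\rceil$. For every $\psi\in\Psi$ and every law in $\cP(\psi)$, the test \eqref{eq:test} rejects with probability at most $0.05$ if $\rho=1$. It rejects with probability at least $0.95$ if $1-\rho\ge C_1\xi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\gamma=K^2\delta$ and $\ell=\log(1+1/\gamma)$, so that $\xi=1/(K^4\ell)$. From $1/(1+\gamma)\le\ell\le1/\gamma$ we get $\delta/K^2\le\xi\le1$.

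(i) Consider $\eta=(0,\theta,1,1)$ with $|\theta|\le M$, and let $v(\theta)=\TV(\bpi_{\eta,1-x},\bpi_{\eta,1})$. Put $d_0=M/(2m^2)$, and let $J$ be the set of $\theta$ with $d(\eta)\ge d_0$. Its complement in $[-M,M]$ is covered by $m^2$ intervals of length $2d_0$. Hence $J$ has measure at least $M$.

For $\theta\in J$, the event $F$ of Lemma~\ref{lem:coupling} implies $|U-V|\ge d_0$. Given $(U,V)$, the set of $\theta$ for which the interval between $U$ and $V$ contains some $\beta_j=b_{2,j}-\theta$ has measure at most $m|U-V|$. Given $U-V$, that interval contains some $\alpha_i$ with probability at most $m|U-V|$. This is because its midpoint is independent of $U-V$ and has density below one. By Fubini's theorem,
\[
\int_Jv(\theta)\,d\theta\le m^2\,\E\bigl[(U-V)^2\,\mathbf 1\{|U-V|\ge d_0\}\bigr]\le6m^2x\,e^{-d_0^2/(8x)} .
\]
The last step uses $\E[\zeta^2e^{\zeta^2/4}]=2^{3/2}$ for a standard normal $\zeta$.

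Take $x=c_1\xi$ with $c_1=\min(1,M^2/32,M/120)$. Then $d_0^2/(8x)\ge\ell$. Since $\ell e^\ell\ge e^\ell-1=1/\gamma$, some $\theta\in J$ satisfies
\[
v(\theta)\le\frac{6c_1}{MK^2\ell e^\ell}\le\frac{6c_1\delta}{M}\le\frac\delta{20}.
\]
Lemma~\ref{lem:hide} now gives data distributions within $0.1$ in total variation.

(ii) For large $K_0$ and small $\delta_0$ we have $w\le1$, so the scale is defined. If $\rho=1$, take $\eta'=\eta$ in \eqref{eq:test}. The corresponding HT mass has mean at most $\eps$, and Markov's inequality bounds the rejection probability by $0.05$.

Now let $x\ge C_1\xi$. With the points in \eqref{eq:vernier}, define the sets of cells
\[
E_k^+=\{z_k-a<Z_1\le z_k,\ Z_2>y_k^+\},\qquad
E_k^-=\{z_k<Z_1\le z_k+a,\ Z_2\le y_k^-\}.
\]
For each sign, form the disjoint union over $k\le r$ and the disjoint union over $k>r$. This gives four sets. Under $(\eta',1)$, the set $E_k^+$ has probability zero if $\lambda_{\eta'}(z_k)\le\lambda_\eta(z_k)$, and $E_k^-$ has probability zero if the reverse inequality holds. The affine function $\lambda_{\eta'}-\lambda_\eta$ keeps one weak sign on $z_1,\dots,z_r$ or on $z_{r+1},\dots,z_{2r}$. So every $\bpi_{\eta',1}$ vanishes on one of the four sets. It suffices to show that all four have HT mass above $20\delta$.

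Let $\alpha=(z_k-\theta_1)/\sigma_1$ and $\beta=(y_k^+-\theta_2)/\sigma_2$. Then $|\alpha|\le C$ and $0\le\beta-\alpha\le sf$. Put $t=\min(a/s,\sqrt x)$. The event $\alpha-t<U\le\alpha$ has probability at least $ct$, and it implies $z_k-a<Z_1\le z_k$. On this event
\[
\beta-\rho U=(\beta-\alpha)+(\alpha-U)+xU\le sf+C\sqrt x .
\]
Given $U$, the variable $V$ has mean $\rho U$ and variance $1-\rho^2\ge x$. Since $\Phi(-z)\ge ce^{-z^2}$ for $z\ge0$, we get $\bpi_\psi(E_k^+)\ge ct\exp(-Cf^2/x)$. The same bound holds for $E_k^-$ by reflection. Each of the four sets therefore has model probability
\[
\mu\ge c\,r\min(1/K,\sqrt x)\exp(-Cf^2/x).
\]

We have $(1+\gamma)/2\le r^2\le2(1+\gamma)$ and $f\le Cr/K^2$. Hence $f^2/x\le C(1+\gamma)\ell/C_1\le C(\ell+1)/C_1$. For large $C_1$, the exponential factor is thus at least $e^{-(\ell+1)/2}$. Also $re^{-\ell/2}\ge\sqrt{\gamma/2}=K\sqrt{\delta/2}$ and $\sqrt x\ge\sqrt{C_1\delta}/K$. It follows that
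\[
\mu\ge c\,\delta\min\bigl(\delta^{-1/2},\sqrt{C_1}\bigr).
\]
The ratio $\mu/\delta$ can thus be made as large as we wish by the choice of $C_1$ and $\delta_0$. By Lemma~\ref{lem:ht} and Markov's inequality, each of the four sets $E$ then satisfies
\[
\Pr\{\tilde p(E)\le20\delta\}\le\Pr\{|\tilde p(E)-\mu|\ge\mu/2\}\le\frac{6\delta}{\mu}+2\sqrt{\frac{\delta}{\mu}}\le\frac1{80}.
\]
A union bound completes the proof.
\end{proof}

\section{Conclusion}

With fixed thresholds and unknown latent locations, the worst-case error of a polychoric estimate is governed by the gap between the thresholds of the two items. The minimum HD and NED estimators are asymptotically within a factor of two of the best possible error, and that error decays only logarithmically. Much more can be gained from the questionnaire. A vernier scale reduces the term $\Delta^2/L$ from order $1/(K^2L)$ for a common evenly spaced scale to order $1/(K^4L)$, and no thresholds achieve a smaller order.

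The logarithmic term arises near perfect correlation. It says nothing about how robust estimators rank at moderate correlations under particular contamination patterns. Our results also assume Poisson sampling and the same thresholds for every respondent. They do not cover clustered designs, or thresholds randomized across respondents in the manner of dithering \citep{Dirksen2022}. For unbounded weights, the sampling terms $n^{-1/2}$ and $\sqrt u$ in Theorem~\ref{thm:rate} need not match, although Theorems~\ref{thm:exact} and~\ref{thm:test} remain sharp.

\appendix
\numberwithin{equation}{section}
\section*{Appendix}
Appendix~\ref{app:design} proves the two lemmas about the sampling design. Appendix~\ref{app:stable} proves the stability lemma.

\section{Proofs of Lemmas~\ref{lem:hide} and~\ref{lem:ht}}\label{app:design}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
(i) The cellwise maximum $\bpi_\psi\vee\bpi_{\psi'}$ has mass $1+v$, and $(1-\eps)(1+v)\le1$. So some probability table $\bm g$ dominates both $(1-\eps)\bpi_\psi$ and $(1-\eps)\bpi_{\psi'}$. Take $Y\sim\bm g$, independent of $X$.

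(ii) Write $\bpi_\psi=(1-v)\bm g_0+v\bm g_1$ and $\bpi_{\psi'}=(1-v)\bm g_0+v\bm g_1'$, with probability tables $\bm g_0,\bm g_1,\bm g_1'$. Mark each unit independently with conditional probability $v\mathbf 1\{W\ge u\}/\Pr(W\ge u)$ given $X$. This is at most one, since $\Pr(W\ge u)\ge u\ge v$. Draw the response of an unmarked unit from $\bm g_0$, using the same draw under both laws. Draw the response of a marked unit from $\bm g_1$ under the first law and from $\bm g_1'$ under the second.

The laws of $Y$ are then $\bpi_\psi$ and $\bpi_{\psi'}$. The two data sets agree unless a marked unit is sampled. Marked units have inclusion probability at most $1/(Nu)$, so this happens with probability at most $Nv/(Nu)=v/u$.

The final assertion follows because $\max(\eps,u)\ge\delta/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ht}]
Let $\bm g$ be the law of $Y$. Since $N\,\E(IW\mid X,Y)=1$, the table $\tilde p$ is unbiased for $\bm g$. Split it according to whether $W_k>u$. The part with $W_k>u$ has expected total mass $\Pr(W>u)\le u$. Its deviation from its mean, maximized over all sets of cells, therefore has expectation at most $2u$.

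For the other part, put $A_k=I_kW_k\mathbf 1\{W_k\le u\}$. The variance of its mass on $E$ is at most
\[
\sum_k\E\bigl[A_k^2\,\mathbf 1\{Y^{(k)}\in E\}\bigr]=\E\bigl[W\,\mathbf 1\{W\le u,\ Y\in E\}\bigr]\le u\,\bm g(E).
\]
The first bound follows from $|\bm g(E)-\bpi_\psi(E)|\le\eps$ and $\sqrt{u\eps}\le\delta/2$.

For the cumulative probabilities, symmetrize with independent random signs, at the cost of a factor two. Condition on everything except the signs, and order the units by their response to item $l$. The symmetrized sums are then partial sums of a martingale. By Doob's $L^2$ inequality, their largest absolute value has conditional mean at most $2(\sum_kA_k^2)^{1/2}$. Since $\sum_k\E A_k^2\le u$, the expected maximal error is at most $\eps+2u+4\sqrt u\le6(\eps+\sqrt u)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:stable}}\label{app:stable}

\begin{proof}
Let $\Phi_2$ and $\phi_2$ be the standard bivariate normal distribution function and density. We have $q(\alpha,\beta,\tau)=\Phi(\alpha\wedge\beta)-\Phi_2(\alpha,\beta;\cos\tau)$. The identity $\partial_\rho\Phi_2=\phi_2$ \citep{Plackett1954} gives
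\begin{equation}\label{eq:plackett}
\partial_\tau q=\sin\tau\;\phi_2(\alpha,\beta;\cos\tau)
=\frac1{2\pi}\exp\Bigl\{-\frac{(\alpha-\beta)^2}{4(1-\cos\tau)}-\frac{(\alpha+\beta)^2}{4(1+\cos\tau)}\Bigr\}.
\end{equation}
Thus $c\kappa(\tau)\le\partial_\tau q\le\kappa(\tau)$ on $(0,\pi/2]$, and $\kappa$ is nondecreasing.

\emph{Changing the thresholds.} Suppose that $\alpha<\beta$, and put $z=(\beta-\alpha\cos\tau)/\sin\tau$. Then $\partial_\alpha q=\phi(\alpha)\Phi(-z)$ and $\partial_\tau q=\phi(\alpha)\phi(z)$. Also $z\ge\alpha\tan(\tau/2)\ge-\Lambda$. The Mills ratio $\Phi(-z)/\phi(z)$ is bounded on $[-\Lambda,\infty)$ by a constant $C_\Lambda$. The function $q$ is unchanged when $\alpha$ and $\beta$ are interchanged or both negated. Hence
\[
|\partial_\alpha q|,\ |\partial_\beta q|\le C_\Lambda\,\partial_\tau q\qquad\text{whenever }\alpha\ne\beta .
\]

Move from $(\alpha,\beta)$ to $(\alpha',\beta')$ at unit speed, one coordinate at a time, while increasing the angle at speed $C_\Lambda$. This path meets the diagonal at most twice, and $q$ is continuous. So $q$ does not decrease along the path, provided that the angle stays in $[0,\pi/2]$. If $\tau'\ge C_\Lambda e_0$, we obtain
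\[
q(\alpha,\beta,\tau'-C_\Lambda e_0)\le q(\alpha',\beta',\tau')\le y .
\]
Therefore $\tau''=T(\alpha,\beta,y)$ satisfies $\tau''\ge\tau'-C_\Lambda e_0$, which is trivial when $\tau'<C_\Lambda e_0$. Interchanging the two threshold pairs gives $|\tau'-\tau''|\le C_\Lambda e_0$.

\emph{Changing the probability.} Let $\tau_1\le\tau_2$ be the numbers $\tau\vee t$ and $\tau''\vee t$ in increasing order, and let $q_i=q(\alpha,\beta,\tau_i)$. Since $q(\alpha,\beta,\tau'')=\min\{y,q(\alpha,\beta,\pi/2)\}$ and $q\le q_2$,
\[
q_2-q_1\le|y-q|\le e_1+e_2\sqrt{q_2}.
\]
We may assume that $\tau_1<\tau_2$. The mean of $\kappa$ over $[\tau_1,\tau_2]$ is at least $\kappa(t)$. It is also at least the mean over $[0,\tau_2]$, which is at least $2q_2/\pi$. Hence $q_2-q_1\ge c(\tau_2-\tau_1)\max\{\kappa(t),q_2\}$, and
\[
\tau_2-\tau_1\le C\,\frac{e_1+e_2\sqrt{q_2}}{\max\{\kappa(t),q_2\}}
\le C\Bigl(\frac{e_1}{\kappa(t)}+\frac{e_2}{\sqrt{\kappa(t)}}\Bigr).
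\]
Adding the two bounds proves the lemma.
\end{proof}

\end{document}
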